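# CALIBRATION WITHIN GROUPS: A SQUARE-ROOT LAW FOR EXCESS DISCLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An accurate, calibrated forecast can identify a sensitive attribute that the true class probabilities conceal. For binary forecasts with log-loss regret $\epsilon$, the best worst-case bound on both regret and excess disclosure after randomization is known to be asymptotic to $(\epsilon/12)^{1/3}$. We ask whether calibration makes disclosure cheaper to remove. Ordinary calibration changes neither the exponent nor the constant. Calibration within the sensitive groups lowers the optimal value to $(1+o(1))\sqrt{\epsilon/6}$, however many groups there are. Unbiased rounding on a randomly shifted cosine grid attains this value. For $k$ classes with probabilities bounded away from zero, we determine the sharp constant and an optimal noise distribution through a first-order boundary value problem. On the whole simplex, a Gaussian release attains $\epsilon+(2\pi e)^{-1/4}\sqrt{k\epsilon}$, with a leading constant that is optimal within a factor $1+O(1/k)$. If the within-group calibration error is at most $\eta\le\epsilon$, the optimal rate for fixed $k$ is $\sqrt\epsilon+\eta^{1/3}$.

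## 1 INTRODUCTION

A hospital that shares disease forecasts may first check that they are calibrated, both overall and within demographic groups. Such checks are meant to establish that the forecasts are reliable and fair. We study what they imply about disclosure of group membership.

Anonymous (2027) measures disclosure relative to the true conditional class probabilities and proves two results. First, calibrated forecasts with vanishing regret can reveal a bit that is independent of those probabilities. Second, for binary forecasts with regret $\epsilon$, the best randomized release holds both regret and excess disclosure to about $(\epsilon/12)^{1/3}$. The lower bound in the second result uses miscalibrated forecasts. It therefore does not determine the cost of protecting forecasts like those in the first.

The cost depends on the kind of calibration. An overall calibrated forecast can be too high in one group and too low in another, and noise must then conceal a difference in means. If the forecast is calibrated within each group, its errors average to zero in each group, and noise need only conceal a difference in spread. Noise of width $a$ leaves disclosure of order $\sqrt\epsilon/a$ in the first case and $\epsilon/a^2$ in the second. Both incur regret of order $a^2$.

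We prove that the resulting cube-root and square-root rates are optimal over all releases, and we find both binary constants. For several classes, the problem reduces to minimizing the second moment of a density times the $L^1$ norm of its second directional derivatives. We solve this problem in every dimension.

## 2 CALIBRATION AND DISCLOSURE

### 2.1 Populations, releases, and costs

We use the model of Anonymous (2027). A population consists of a record $X$, a label $Y\in\{1,\dots,k\}$, a forecast $\widehat Q=q(X)$ in the simplex $\Delta$, and an attribute $S$, which we take to be part of the record. All spaces are standard Borel. The *posterior* is $Q^\star=P(Y=\cdot\mid X)$, and the *input regret* is $\mathbb E D_{\rm KL}(Q^\star\|\widehat Q)$.

The holder publishes $R\sim K_{\widehat Q}$ using fresh randomness. A decoder $d$ with values in $\Delta$ has *output regret*

$$\mathbb E D_{\rm KL}(Q^\star\|d(R))=\mathbb E D_{\rm KL}(Q^\star\|\widehat Q)+\mathbb E\sum_jQ_j^\star\log\frac{\widehat Q_j}{d_j(R)}.\tag{1}$$

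For a payoff $u$ with values in $[0,1]$, put $V_u(S;Z)=\sup_g\mathbb E\,u(S,g(Z))$. The *excess disclosure* is

$$\sup_u\,[V_u(S;R)-V_u(S;Q^\star)]_+.$$

The *minimax cost* of a class of populations is the infimum, over $(K,d)$, of the larger of worst-case output regret and worst-case excess disclosure.

We write $\|\cdot\|_1$ for the total variation norm of a signed measure, so that $\mathrm{TV}(\mu,\nu)=\|\mu-\nu\|_1/2$. We also write $K_q\psi=\int\psi\,dK_q$. The negative entropy $\Phi(q)=\sum_jq_j\log q_j$ has Hessian form $I_q(v)=\sum_jv_j^2/q_j$.

### 2.2 Two calibration requirements

A forecast is *calibrated* if $P(Y=\cdot\mid\widehat Q)=\widehat Q$. In that case the last term of (1) equals $\mathbb E D_{\rm KL}(\widehat Q\|d(R))$. It is *calibrated within groups* if

$$P(Y=\cdot\mid\widehat Q,S)=\widehat Q,\qquad\text{equivalently}\qquad\mathbb E[Q^\star\mid\widehat Q,S]=\widehat Q.$$

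Let $M^{\rm cal}_{\epsilon,k}$ and $M^{\rm grp}_{\epsilon,k}$ be the minimax costs of these two classes when input regret is at most $\epsilon$.

A calibrated forecast that identifies $S$ is automatically calibrated within groups. The disclosing forecasts of Anonymous (2027, Proposition 1) thus belong to both classes, so neither requirement makes a forecast safe to publish unchanged. The first requirement does not even lower the cost of protection.

**Proposition 1 (Ordinary calibration).** *As $\epsilon\downarrow0$, $M^{\rm cal}_{\epsilon,2}=(1+o(1))(\epsilon/12)^{1/3}$. This remains true when $S$ is restricted to a fair bit independent of $Q^\star$.*

Place the posterior uniformly on a long, fine lattice, and let $S$ move the forecast half a step up or down. Each interior forecast comes equally often from its two neighbors, so the group biases cancel in the pooled population. Appendix A.1 treats the endpoints and recovers the constant.

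### 2.3 A curvature bound

Say that $K$ has *curvature at most $\Gamma$* on a convex subset of $\Delta$ if $q\mapsto\Gamma\Phi(q)+K_q\psi$ is continuous and convex there for every measurable $\psi$ with values in $[0,1]$. For a smooth channel it suffices that

$$\|\partial_v^2K_q\|_1\le2\Gamma I_q(v)\tag{2}$$

for all interior $q$ and tangent $v$, because $\partial_v^2K_q$ integrates to zero.

**Lemma 2 (Linear disclosure).** *Suppose $K$ has curvature at most $\Gamma$ on a closed convex set containing $Q^\star$. If $\widehat Q$ is calibrated within groups and has regret at most $\epsilon$, then excess disclosure is at most $\Gamma\epsilon$.*

*Proof.* Fix a payoff $u$ and a rule $g$, and put $\psi_s(r)=u(s,g(r))$. A recipient who sees $Q^\star$ can draw from $K_{Q^\star}$ and apply $g$. Independent randomness cannot raise the optimal payoff, so $V_u(S;Q^\star)\ge\mathbb E K_{Q^\star}\psi_S$. Jensen's inequality conditional on $(\widehat Q,S)$ gives

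$$\mathbb E K_{\widehat Q}\psi_S-\mathbb E K_{Q^\star}\psi_S\le\Gamma\,\mathbb E[\Phi(Q^\star)-\Phi(\widehat Q)].$$

By calibration, the last expectation is the input regret. ∎

## 3 SHARP LIMITS FOR BINARY FORECASTS

### 3.1 The minimax value

**Theorem 3 (Square-root law).** *Over all channels and decoders,*

$$M^{\rm grp}_{\epsilon,2}=(1+o(1))\sqrt{\epsilon/6}\qquad\text{as }\epsilon\downarrow0.$$

The upper bound allows any attribute and any probabilities in $[0,1]$, and its channel does not use $S$. The lower bound needs only a fair bit independent of the posterior.

### 3.2 Unbiased rounding on a shifted cosine grid

For a small step $h>0$, define

$$T(\theta)=\frac12\left(1-\frac{\cos\theta}{\cos(h/2)}\right).$$

Write the forecast as $q=T(\theta)$ with $\theta\in[h/2,\pi-h/2]$, and draw $U\sim\mathrm{Unif}[0,1]$. The release and decoder are

$$R\in\{T(\theta-hU),\,T(\theta-hU+h)\},\qquad\mathbb E[R\mid U]=q,\qquad d(R)=\frac{R+h^2/12}{1+h^2/6}.\tag{3}$$

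The mean constraint determines the two rounding probabilities. The grid extends past $[0,1]$ by $(1+o(1))h^2/16$, so $d(R)\in(0,1)$ for small $h$.

Away from the endpoints, (3) behaves like triangular noise in the angle. Near them, the factor $\cos(h/2)$ matters: it makes the product of the two gaps beside a grid point $q$ exactly proportional to $q(1-q)$. Appendix A.4 shows that

$$\Gamma=\frac{\cot(h/2)}h\le\frac2{h^2},\qquad\sup_{q\in[0,1]}\mathbb E\,\mathrm{kl}(q\|d(R))\le(1+o(1))\frac{h^2}{12},\tag{4}$$

where $\Gamma$ is a curvature bound and kl is binary relative entropy. With $h^4=24\epsilon$, equation (1) and Lemma 2 give the upper bound in Theorem 3.

### 3.3 Why no release does better

Let the posterior be $q+b$ or $q-b$ with equal probability, independently of a fair bit $S$. One group receives its exact posterior, and the other always receives $q$. The forecast is calibrated in both groups. The release allows $S$ to be guessed with accuracy

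$$\frac12+\frac18\|K_{q+b}-2K_q+K_{q-b}\|_1.\tag{5}$$

A disclosure bound therefore controls second differences of the channel. Averaging over $q$ turns it into a bound on $\|f''\|_1$, where $f$ is the limiting density of the rescaled decoding error. Every density satisfies $\|f''\|_1\int z^2f\ge2/3$, with equality for a centered triangle. Appendices A.1 and A.2 prove these steps.

## 4 CATEGORICAL FORECASTS AND APPROXIMATE CALIBRATION

### 4.1 The optimal noise distribution

For a probability law $f$ on $\mathbb R^m$, let $V(f)=\int|z|^2f$ and $C(f)=\sup_{|v|=1}\|\partial_v^2f\|_1$, with distributional derivatives. Define the scale-invariant constant

$$\Lambda_m=\inf_f\tfrac14V(f)C(f),$$

over laws for which both factors are finite. Let $\omega_m$ be the volume of the unit ball, and put $\gamma=(2\pi e)^{-1/2}$.

**Theorem 4 (Optimal noise).** *We have $\Lambda_1=1/6$, attained by $(1-|z|)_+$. For $m\ge2$, there is exactly one $\kappa=\kappa_m>0$ for which*

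$$(y^{m-1})'\sqrt{1-y^2/r^2}=\kappa\,r^m(1-r^2),\qquad\lim_{r\downarrow0}\frac{y(r)}r=0,\qquad\lim_{r\uparrow1}y(r)=1\tag{6}$$

*has a solution with $0<y(r)<r$ on $(0,1)$. Moreover,*

$$\Lambda_m=\frac{m\,\omega_{m-1}}{4(m+2)\,\omega_m}\,\kappa_m\ \ge\ \gamma(m-3).$$

*The infimum is attained by the density on the unit ball*

$$f(z)\propto\int_{|z|}^1\exp\left(-\int_0^r\frac{y(t)^2}{t\,(t^2-y(t)^2)}\,dt\right)dr.\tag{7}$$

This density has a conical peak and a convex radial profile. Along a line at distance $y(r)$ from the origin, it is steepest at radius $r$. The proof bounds every competing radial density using only its slopes at these points (Appendix A.2).

### 4.2 Any number of classes

**Theorem 5 (Categorical forecasts).** *Let $k\ge2$.*

*(a) Fix $0<\rho<1/k$. For forecasts calibrated within groups, with regret at most $\epsilon$ and posterior in $\Delta_\rho=\{q\in\Delta:\min_jq_j\ge\rho\}$, the minimax cost is $(1+o(1))\sqrt{\Lambda_{k-1}\epsilon}$.*

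*(b) On the whole simplex, $M^{\rm grp}_{\epsilon,k}\le\epsilon+\sqrt{\gamma k\epsilon}$ for every $\epsilon>0$. Consequently,*

$$\gamma(k-4)\le\Lambda_{k-1}\le\liminf_{\epsilon\downarrow0}\frac{(M^{\rm grp}_{\epsilon,k})^2}\epsilon\le\limsup_{\epsilon\downarrow0}\frac{(M^{\rm grp}_{\epsilon,k})^2}\epsilon\le\gamma k.$$

Part (a) uses smooth approximations of the optimal noise, scaled by the local Hessian of the loss (Appendix A.3). Part (b) uses independent standard normal variables $Z_j$ and the release

$$R_j=\sqrt{q_j/\sigma^2+1/2}+Z_j,\qquad d_j(R)\propto R_j^2+1/2.\tag{8}$$

The offset under the square root controls curvature near the boundary without increasing the regret bound (Appendix A.5).

### 4.3 Approximate calibration and sampled counts

Let $\bar Q=P(Y=\cdot\mid\widehat Q,S)$. We call $\mathbb E D_{\rm KL}(\bar Q\|\widehat Q)$ the *within-group calibration error*. It is the log loss saved by recalibrating in each group. Unlike regret, it depends only on the law of $(\widehat Q,S,Y)$.

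**Proposition 6 (Between the two rates).** *Suppose regret is at most $\epsilon$ and within-group calibration error is at most $\eta\le\epsilon$. Releasing $\mathrm{Multinomial}(n,\widehat Q)$ counts has excess disclosure at most*

$$\sqrt{n\eta/2}+\epsilon\sqrt{n(n-1)/2}.$$

*For fixed $k$ and small $\epsilon$, the minimax cost of this class is $\Theta(\sqrt\epsilon+\eta^{1/3})$, uniformly over $0\le\eta\le\epsilon$.*

The square-root rate thus holds exactly when $\eta=O(\epsilon^{3/2})$. The bound also covers independent repeated releases, with $n$ equal to the total number of draws.

For one task and $n=256$, the bound $\sqrt{n\epsilon/2}$ of Anonymous (2027) certifies disclosure $0.05$ when $\epsilon\le1.95\times10^{-5}$. Under calibration within groups, $\epsilon\le2.76\times10^{-4}$ suffices, about fourteen times as much.

## 5 RELATED WORK

**Excess disclosure.** The closest work is Anonymous (2027), which introduces the criterion, proves the unrestricted binary law, and analyzes sampled counts. It also evaluates stochastic rounding on an angular grid. Our lower bounds follow its plan of constraining nearby outputs and then averaging over exact forecasts. Our upper bounds use its device of simulating the release from the posterior.

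**Calibration.** Calibration within groups is a standard fairness requirement (Kleinberg et al., 2017), extended to overlapping groups by Hébert-Johnson et al. (2018). Liu et al. (2019) bound its violation by excess risk. The corresponding statement here is that one may always take $\eta=\epsilon$, which by Proposition 6 is not enough to improve the rate. Gopalan et al. (2026) add noise to nearly calibrated forecasts to obtain guarantees for decisions about the label. Our guarantees concern decisions about the group.

**Smoothing and optimal kernels.** Cancelling Taylor terms by matching moments is classical (Zolotarev, 1976), and our curvature condition is a form of relative smoothness (Lu et al., 2018). Randomly shifted grids and triangular noise are familiar from dithering (Wannamaker et al., 2000). Offset square roots appear in Anscombe (1948), and a separate boundary analysis for log loss in Braess & Sauer (2004). Triangular densities solve a related extremal problem involving $\|f''\|_1$ in Devroye & Györfi (1985). Kravitz & Steinerberger (2020) and Gaitán et al. (2026) optimize smoothing kernels for square-integrable sequences. Ambrosio et al. (2023) study integrated Schatten norms of the Hessian, whereas $C(f)$ fixes a direction before integrating.

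## 6 DISCUSSION

The improved guarantee protects the attribute used for calibration, and functions of it, for one record. Protecting several attributes jointly requires calibration conditional on their tuple. If $S$ is the entire record, this forces $\widehat Q=Q^\star$. The guarantee also still requires a bound on regret relative to the unknown Bayes risk.

One constant remains undetermined. For fixed $k\ge3$ and posteriors that may approach the boundary, Theorem 5 places it between $\sqrt{\Lambda_{k-1}}$ and $\sqrt{\gamma k}$. We prove that the boundary adds no leading-order cost only for $k=2$.

## 7 CONCLUSION

Ordinary calibration leaves the cost of limiting excess disclosure unchanged, while calibration within groups improves its exponent from $1/3$ to $1/2$. Exact recalibration within groups never increases regret. A holder can therefore improve the worst-case protection of an attribute by first using that attribute to correct the forecast, and then adding noise.

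## REFERENCES

L. Ambrosio, C. Brena, and S. Conti. Functions with bounded Hessian–Schatten variation: density, variational and extremality properties. arXiv:2302.12554, 2023.

Anonymous. Releasing predicted probabilities: Sharp limits on excess disclosure. Under review at ICLR, 2027.

F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 1948.

D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 2004.

L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

J. Gaitán, C. Garzón, and J. Madrid. The smoothest average and some extremal problems for polynomials. arXiv:2604.25074, 2026.

P. Gopalan, K. Stavropoulos, K. Talwar, and P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

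J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

N. Kravitz and S. Steinerberger. The smoothest average: Dirichlet, Fejér and Chebyshev. arXiv:2007.13700, 2020.

L. T. Liu, M. Simchowitz, and M. Hardt. The implicit fairness criterion of unconstrained learning. *ICML*, 2019.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.

R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy, and J. N. Wright. A theory of nonsubtractive dither. *IEEE Transactions on Signal Processing*, 2000.

V. M. Zolotarev. Metric distances in spaces of random variables and their distributions. *Mathematics of the USSR-Sbornik*, 1976.

## A PROOFS

### A.1 Lower bounds

Replacing $R$ by $d(R)$ preserves regret and cannot increase disclosure, so assume that channels output their predictions. Identify the affine hull of $\Delta$ with $\mathbb R^m$, $m=k-1$, with origin at the uniform vector $o$ and norm $|v|^2=I_o(v)/2$.

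Fix $\delta\in(0,1)$. Choose $r>0$ so that the ball $B_{2r}$ lies in $\Delta_\rho$ and

$$(1-\delta)|p-q|^2\le D_{\rm KL}(q\|p)\le(1+\delta)|p-q|^2\qquad(p,q\in B_{2r}).$$

Relative entropy increases as $p$ moves along a ray from $q$. Hence $D_{\rm KL}(q\|p)\ge(1-\delta)\min\{|p-q|^2,r^2\}$ for $q\in B_r$ and all $p\in\Delta$.

Let $Q$ have a smooth density $w$ supported in $B_r$, and let $R\sim K_Q$. The population $Q^\star=\widehat Q=Q$, with an independent fair bit $S$, belongs to every class considered. Write

$$\mathsf D^1_tK_q=K_{q+t}-K_q,\qquad\mathsf D^2_tK_q=K_{q+t}-2K_q+K_{q-t}.$$

**Lemma A1 (Limiting error).** *Fix $j\in\{1,2\}$. Suppose that along a sequence of channels, with $a\to0$ and $b/a\to0$,*

$$\mathbb E D_{\rm KL}(Q\|R)\le ca^2,\qquad\|\mathsf D^j_{bv}K_q\|_1\le c'(b/a)^j\quad(q\in B_r,\ |v|=1).$$

*Then some law $f$ has $V(f)\le c/(1-\delta)$ and $\|\partial_v^jf\|_1\le c'$ for all unit $v$.*

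*Proof.* Put $Z=(R-Q)/a$. Then $\mathbb E\min\{|Z|^2,r^2/a^2\}\le c/(1-\delta)$. The laws of $Z$ are tight, and a subsequential limit $f$ satisfies the moment bound.

Take a smooth compactly supported $\psi$ with $|\psi|\le1$, and put $F(q,p)=w(q)\psi((p-q)/a)$. Translating the variable $q$ gives

$$\iint F(q,p)\,\mathsf D^j_{bv}K_q(dp)\,dq=\iint\mathsf D^j_{-bv}F(q,p)\,K_q(dp)\,dq,$$

where differences act on $q$. The left side has absolute value at most $c'(b/a)^j$. By Taylor's theorem, uniformly in $(q,p)$,

$$\mathsf D^j_{-bv}F(q,p)=(b/a)^j\big[w(q)(\partial_v^j\psi)((p-q)/a)+O(a+b/a)\big].$$

The integral over $q$ is confined to $B_{2r}$. Dividing by $(b/a)^j$ and passing to the limit gives $|\int\partial_v^j\psi\,df|\le c'$. ∎

**Lower bounds in Theorems 3 and 5.** Suppose both costs are at most $c\sqrt\epsilon$ along a sequence $\epsilon\to0$. Put $a=\epsilon^{1/4}$ and $b^2=2\epsilon/(1+\delta)$. The population of Section 3.3 with posterior $q\pm bv$ has regret at most $(1+\delta)b^2/2=\epsilon$. By (5),

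$$\|\mathsf D^2_{bv}K_q\|_1\le8c\sqrt\epsilon=4c(1+\delta)(b/a)^2.$$

Lemma A1 gives $\Lambda_m\le c^2(1+\delta)/(1-\delta)$. Let $\delta\downarrow0$. The value $\Lambda_1=1/6$ is computed in Appendix A.2. ∎

**Proof of Proposition 1.** Theorem 2 of Anonymous (2027) states that the minimax cost over all binary populations with regret at most $\epsilon$ is $(1+o(1))(\epsilon/12)^{1/3}$. This gives the upper bound.

For the lower bound, suppose both costs are at most $c\epsilon^{1/3}$ along a sequence. Fix $N\ge2$, and put $t^2=\epsilon/(1+\delta)$, $b=2(N-1)t$, and $a=\epsilon^{1/6}$. Let $Q^\star$ be uniform on $\{q,q+2t,\dots,q+b\}$, and let $S$ be an independent fair sign. Let $\widehat Q$ be $Q^\star+tS$ clipped to $[q,q+b]$.

A clipped forecast is exact. Every other forecast comes equally often from its two neighbors. Thus $\widehat Q$ is calibrated, with regret at most $\epsilon$.

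The two conditional laws of $R$ differ by $(K_{q+b}-K_q)/N$, so $\|\mathsf D^1_bK_q\|_1\le4Nc\epsilon^{1/3}$. Lemma A1 applies with $j=1$ and $c'=2c\sqrt{1+\delta}\,N/(N-1)$. A law with $\|f'\|_1\le c'$ has density at most $c'/2$, and so has second moment at least $1/(3c'^2)$. Hence $c/(1-\delta)\ge1/(3c'^2)$. Letting $N\to\infty$ and $\delta\downarrow0$ gives $c^3\ge1/12$. ∎

### A.2 Proof of Theorem 4

**Reduction to radial densities.** Mollifying a law does not increase $C$, changes $V$ arbitrarily little, and makes the gradient integrable. Multiplying by a smooth cutoff at a large radius and renormalizing then increases each factor by at most $o(1)$. Averaging over orthogonal maps preserves $V$ and does not increase $C$. It therefore suffices to consider smooth, compactly supported radial densities.

Write $p(r)=-f'(r)$ for the radial slope, and put $g(r)=r^m(1-r^2)$. Integration by parts gives

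$$\omega_m\int_0^\infty p\,r^m\,dr=1,\qquad\omega_m\int_0^\infty p\,r^{m+2}\,dr=\frac{m+2}mV,\qquad\int_1^\infty pg\,dr=\int_1^\infty fg'\,dr\le0.$$

It follows that

$$\omega_m\int_0^1|p|\,g\,dr\ge1-\frac{m+2}mV.\tag{9}$$

On a line parallel to the first axis, $\partial_1f$ is odd and compactly supported. Its variation is therefore at least four times its largest absolute value.

**Dimension one.** Rescale so that $V=1/6$. Since $\omega_1=2$ and $\int_0^1g=1/4$, inequality (9) gives $\max|p|\ge1$, and hence $C\ge4$. The density $(1-|z|)_+$ has $V=1/6$ and $C=4$. Thus $\Lambda_1=1/6$.

**Lower bound for $m\ge2$.** Let $y$ be increasing and continuously differentiable on $(0,1)$, with $0<y<r$ and

$$(y^{m-1})'\sqrt{1-y^2/r^2}\ge\kappa g.\tag{10}$$

On a line at distance $y(r)$ from the first axis, the point of radius $r$ has $|\partial_1f|=|p(r)|\sqrt{1-y^2/r^2}$. Integrating over these lines and using (9),

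$$\frac C4\ge\omega_{m-1}\int_0^1|p|\sqrt{1-y^2/r^2}\,(y^{m-1})'\,dr\ge\frac{\kappa\,\omega_{m-1}}{\omega_m}\Big(1-\frac{m+2}mV\Big).\tag{11}$$

Rescaling to $V=m/(2(m+2))$ yields

$$\Lambda_m\ge\frac{m\,\omega_{m-1}}{4(m+2)\,\omega_m}\,\kappa.\tag{12}$$

The choice $y=r\sqrt{1-1/m}$ satisfies (10) with $\kappa=4(m-1)/\sqrt{em}$, because $g\le r^{m-2}/4$ and $(1-1/m)^{m-1}\ge1/e$. Log-convexity of the gamma function gives $\omega_{m-1}/\omega_m\ge\sqrt{m/(2\pi)}$. Hence $\Lambda_m\ge\gamma m(m-1)/(m+2)\ge\gamma(m-3)$.

**Existence of a solution to (6).** Substituting $y^{m-1}=r^{m+1}\chi(r)$ turns the differential equation and the condition at zero into

$$\chi(r)=\kappa\int_0^1t^m(1-r^2t^2)\Big[1-\big(r^2t^2\chi(rt)\big)^{2/(m-1)}\Big]^{-1/2}dt.$$

On a short interval $[0,r_1]$, the right side preserves the continuous functions within a factor two of $\kappa/(m+1)$. Its Lipschitz constant in the uniform norm is $O(r_1^{4/(m-1)})$, locally uniformly in $\kappa>0$. It therefore has a fixed point depending continuously on $\kappa$. Continue the resulting increasing solution while $y<r\le1$.

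Call $\kappa$ *subcritical* if the solution reaches $r=1$ with $y<r$ on $(0,1]$. The subcritical set is open by continuous dependence. It contains all small $\kappa$, since $(y/r)^{m-1}\le2\kappa$ for as long as $y\le r/2$. It is bounded, since $1>y(1)^{m-1}\ge\kappa\int_0^1g$.

Its supremum $\kappa_m$ is not subcritical, so the corresponding solution meets the diagonal at some $r_0\in(0,1]$. Suppose $r_0<1$. Near $(r_0,r_0)$ and below the diagonal, the equation forces $y'\ge2$ for all $\kappa$ close to $\kappa_m$. Solutions for such $\kappa$ pass close to this point, after which $r-y$ decreases at rate at least one until it vanishes. This contradicts the existence of subcritical values approaching $\kappa_m$. Thus $r_0=1$, and (6) holds.

**Attainment and uniqueness of $\kappa_m$.** Take any solution $(\kappa,y)$ of (6). Since $y/r=O(r^{2/(m-1)})$ near zero, (7) defines a Lipschitz density. Its slope satisfies $p'/p=-y^2/(r(r^2-y^2))$ on $(0,1)$. On a line at distance $t\in(0,1)$ from the first axis,

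$$\frac d{dr}\log|\partial_1f|=\frac{t^2}{r(r^2-t^2)}-\frac{y^2}{r(r^2-y^2)}\qquad(t<r<1).$$

This has the sign of $t-y(r)$. On each half of the line, $|\partial_1f|$ therefore increases until $y(r)=t$ and decreases afterwards. The variation of $\partial_1f$ is exactly four times its maximum, so (9) and (11) are equalities. Hence

$$\Lambda_m\le\frac{VC}4=\frac{\kappa\,\omega_{m-1}}{\omega_m}V\Big(1-\frac{m+2}mV\Big)\le\frac{m\,\omega_{m-1}}{4(m+2)\,\omega_m}\,\kappa.$$

By (12), equality holds throughout. This proves attainment and determines $\kappa$. ∎

### A.3 Upper bound in Theorem 5(a)

Calibration places the forecast in $\Delta_\rho$. Take a smooth compactly supported density $f$ and a smooth family of invertible linear maps $B_q$ with $I_q(B_qz)=2|z|^2$. Release and predict $R=q+aB_qZ$, where $Z\sim f$. For small $a$ this lies in $\Delta$, and $\mathbb E D_{\rm KL}(q\|R)=(1+o(1))a^2V(f)$ uniformly on $\Delta_\rho$.

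The output density is $a^{-m}|\det B_q|^{-1}f(B_q^{-1}(p-q)/a)$, and $p-q=O(a)$ on its support. Differentiating twice in $q$ gives

$$\|\partial_v^2K_q\|_1\le\frac{C(f)}{a^2}|B_q^{-1}v|^2+O(|v|^2/a)=(1+o(1))\frac{C(f)}{2a^2}I_q(v).$$

By (2) and Lemma 2, disclosure is at most $(1+o(1))C(f)\epsilon/(4a^2)$. With $a^4=C(f)\epsilon/(4V(f))$, both costs are at most $(1+o(1))\sqrt{V(f)C(f)\epsilon/4}$. By Appendix A.2, the infimum of $V(f)C(f)/4$ over these densities is $\Lambda_m$. ∎

### A.4 Proof of (4)

**Curvature.** The channel (3) can be generated by shifting the lattice $h\mathbb Z$ uniformly and rounding between the images under $T$ of the two lattice points around $\theta$. For a fixed shift, the expectation of $\psi(R)$ is the piecewise linear interpolant of $\psi$. In particular, $K_q\psi$ is continuous on $[0,1]$ by bounded convergence.

At a knot $q=T(\theta)\in(0,1)$ with neighbors $q_\pm=T(\theta\pm h)$, the slope changes by $(q_+-q_-)\,\psi[q_-,q,q_+]$. The brackets denote the second divided difference. Over the random shift, knots have intensity $1/(hT'(\theta))$ at $q$. Trigonometric identities give

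$$q_+-q_-=2T'(\theta)\sin h,\qquad(q_+-q)(q-q_-)=4\sin^2(h/2)\,q(1-q).$$

Thus, for $0\le\psi\le1$ and in the sense of distributions on $(0,1)$,

$$(K_q\psi)''=\frac{2\sin h}h\,\psi[q_-,q,q_+]\ge-\frac{2\sin h}{h(q_+-q)(q-q_-)}=-\frac{\cot(h/2)}{h\,q(1-q)}.\tag{13}$$

Since $\Phi''(q)=1/(q(1-q))$, this is the curvature bound.

**Regret.** By symmetry and passage to subsequences, it suffices to consider $h\to0$ and $q\le1/2$ with $4q/h^2\to\lambda\in[0,\infty]$.

If $\lambda=\infty$, then $T'=(1+o(1))\sqrt{q(1-q)}$ throughout $[\theta-h,\theta+h]$. Since $\mathbb E\,U(1-U)=1/6$, we get $\operatorname{Var}R=(1+o(1))q(1-q)h^2/6$. The decoder has squared bias $O(h^4)=o(qh^2)$, and $d(R)-q=o(q)$ uniformly. Therefore

$$\mathbb E\,\mathrm{kl}(q\|d(R))=(1+o(1))\frac{\mathbb E(d(R)-q)^2}{2q(1-q)}=(1+o(1))\frac{h^2}{12}.$$

If $\lambda<\infty$, use the locally uniform limit $4T(hx)/h^2\to x^2-1/4$. Put $x=\sqrt{\lambda+1/4}$. The bounded variables $4R/h^2$ converge in law to the unbiased rounding $W$ of $\lambda$ to

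$$\{(x-U)^2-1/4,\ (x-U+1)^2-1/4\}.$$

Also, $4d(R)/h^2$ stays bounded away from zero and converges in law to $W+1/3$. With $G(\lambda)=\mathbb E\log(W+1/3)$ and $0\log0=0$,

$$\frac4{h^2}\,\mathbb E\,\mathrm{kl}(q\|d(R))\to\frac13+\lambda\log\lambda-\lambda G(\lambda).$$

The next lemma bounds this limit by $1/3$ and completes the proof.

**Lemma A2 (Boundary regret).** *For every $\lambda>0$, $G(\lambda)\ge\log\lambda$.*

*Proof.* The difference $G(\lambda)-\log\lambda$ tends to zero as $\lambda\to\infty$, so it suffices to show that it is convex. In the limiting grid, a knot $\lambda$ has neighbors $\lambda_\pm=\lambda+1\pm2x$ and intensity $1/(2x)$. As in (13), $G''(\lambda)$ is twice the divided difference of $\log(\cdot+1/3)$ at $\lambda_-,\lambda,\lambda_+$. The identity $\log[a,b,c]=-\int_0^\infty ds/((a+s)(b+s)(c+s))$ gives

$$G''(\lambda)=-\int_\lambda^\infty\frac{2\,dz}{P(z)},\qquad P(z)=(z+\tfrac13)\big((z+\tfrac43)^2-4\lambda-1\big).$$

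We must bound the integral by $\lambda^{-2}$.

Suppose $\lambda\le1/2$. The polynomial $P(z)-z^3=3z^2+(\frac53-4\lambda)z-\frac43\lambda+\frac7{27}$ increases for $z\ge\lambda$. At $z=\lambda$ it equals $-\lambda^2+\lambda/3+7/27>0$. Hence $P\ge z^3$, which gives the bound.

Suppose $\lambda>1/2$. Put

$$\tau=1-\lambda/z,\quad\alpha=\tfrac34(1-\tau)(1-2\tau),\quad\beta=\tfrac32\tau(1-\tau),\quad N(z)=z^2+2\tau z+\beta.$$

Then $N'/2=z+1+\alpha/z$ and $P=z^3+(4\tau-1)z^2+\frac{1+4\tau}3z+\frac7{27}$. Expanding,

$$\tfrac12N'P-N^2=\frac{1+\tau+6\tau^2}{12}z^2+c_1z+c_0+\alpha\Big(\frac{1+4\tau}3+\frac7{27z}\Big),$$

where

$$c_1=-\frac{17}{108}+\frac\tau{12}(79-198\tau+144\tau^2)\ge-\frac16,\qquad c_0=\frac7{27}-\beta^2\ge\frac19.$$

These bounds hold because the quadratic has negative discriminant and $\beta\le3/8$.

If $\tau\le1/2$, then $\alpha\ge0$, and the expression is at least $z^2/12-z/6+1/9>0$. If $\tau>1/2$, then $z>1$, $\alpha\ge-3/32$, and the factor multiplying $\alpha$ is at most $2$. The expression is then at least $z^2/4-z/6+1/9-3/16\ge1/144$.

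In both cases $2/P\le N'/N^2$. Integrating gives the bound $1/N(\lambda)=\lambda^{-2}$. ∎

### A.5 Proof of Theorem 5(b)

Let $\varphi$ be the standard normal density, so that $\max_tt\varphi(t)=\varphi(1)=\gamma$.

**Lemma A3.** *For a standard normal vector $Z$ and any vector $b$,*

$$\mathbb E|Z_1^2-1-b\cdot Z|\le4\gamma(1+|b|^2/2).$$

*Proof.* After a rotation fixing the first axis, $b\cdot Z=b_1Z_1+b_2Z_2$. Put $A=Z_1^2-b_1Z_1-1$, and write $b_1=s-1/s$ with $s>0$. The function $(z^2-b_1z-1)\varphi(z)$ has roots $s$ and $-1/s$ and antiderivative $(b_1-z)\varphi(z)$. Hence

$$\mathbb E|A|=2\big[\varphi(s)/s+s\varphi(1/s)\big]\le2\gamma(s^{-2}+s^2)=4\gamma(1+b_1^2/2).$$

We next show that $P(|A|\le t)\le4\gamma t$ for all $t\ge0$. This event restricts $Z_1$ to a set of length $2\ell$, where $\ell=\sqrt{\nu+t}-\sqrt{(\nu-t)_+}$ and $\nu=1+b_1^2/4$.

If $t\le\sqrt3/2$, then $\ell\le2t/(\sqrt{1+t}+\sqrt{1-t})\le2t/\sqrt3$. The probability is then at most $4\varphi(0)t/\sqrt3\le4\gamma t$.

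For larger $t$, use $\ell\le\sqrt{2t}$. A centered interval has the largest normal mass among sets of its length, so the probability is at most $P(Z_1^2\le2t)$. This function of $t$ is concave and vanishes at zero. At $t=\sqrt3/2$ it is below $0.82$, while $4\gamma t>0.83$. It therefore stays below $4\gamma t$ for all larger $t$.

Finally, since $Z_2$ is symmetric and independent of $A$,

$$\mathbb E|A-b_2Z_2|-\mathbb E|A|=\mathbb E(|b_2Z_2|-|A|)_+=\mathbb E\int_0^{|b_2Z_2|}P(|A|\le t)\,dt\le2\gamma b_2^2.\qquad∎$$

**Curvature of (8).** Put $x_j=\sqrt{q_j/\sigma^2+1/2}$. Along $q+tv$, the derivatives are $\dot x_j=v_j/(2\sigma^2x_j)$ and $\ddot x_j=-\dot x_j^2/x_j$. Thus $|\ddot x|^2\le|\dot x|^2\sum_j\dot x_j^2/x_j^2$. Lemma A3 gives

$$\|\partial_v^2K_q\|_1=\mathbb E\big|(\dot x\cdot Z)^2-|\dot x|^2+\ddot x\cdot Z\big|\le4\gamma\sum_j\dot x_j^2\Big(1+\frac1{2x_j^2}\Big)\le\frac\gamma{\sigma^2}I_q(v).$$

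The last step uses $(x^2+1/2)/x^4\le1/(x^2-1/2)$. By (2) and Lemma 2, disclosure is at most $\gamma\epsilon/(2\sigma^2)$.

**Regret of (8).** Fix a coordinate with $\lambda=q_j/\sigma^2>0$, and put $H=R_j^2+1/2$. For $s>0$ and $t=s/(1+2s)$,

$$\mathbb Ee^{-sH}\,\frac{ds}s=\sqrt{1+2s}\,e^{-(s+t)/2}\,e^{-\lambda t}\,\frac{dt}t\le e^{-\lambda t}\,\frac{dt}t.$$

The inequality uses $\log(1+2s)\le s+t$, which follows by differentiation. Since $t<s$, Frullani's formula gives

$$\mathbb E\log\frac H\lambda=\lim_{\delta\downarrow0}\int_\delta^\infty\big(e^{-\lambda s}-\mathbb Ee^{-sH}\big)\frac{ds}s\ge-\lim_{\delta\downarrow0}\int_{\delta/(1+2\delta)}^\delta\frac{dt}t=0.$$

The decoder's normalizing sum has mean $\sigma^{-2}+2k$. By Jensen's inequality, $\mathbb E\log(q_j/d_j(R))\le\log(1+2k\sigma^2)$. By (1), output regret is at most $\epsilon+2k\sigma^2$.

Taking $\sigma^4=\gamma\epsilon/(4k)$ proves the upper bound. The lower bounds follow from part (a) and Theorem 4. ∎

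### A.6 Proof of Proposition 6

Counts are a function of the $n$ sampled labels $J_1,\dots,J_n$, so it suffices to analyze these labels. For interior $q$ and tangent $v$, the variables $\xi_i=v_{J_i}/q_{J_i}$ are independent, with mean zero and variance $I_q(v)$. The products $\xi_i\xi_l$, $i<l$, are orthogonal, so

$$\|\partial_v^2q^{\otimes n}\|_1=2\,\mathbb E\Big|\sum_{i<l}\xi_i\xi_l\Big|\le2\sqrt{n(n-1)/2}\;I_q(v).$$

The forecast $\bar Q$ is calibrated within groups, and

$$\mathbb E D_{\rm KL}(Q^\star\|\widehat Q)=\mathbb E D_{\rm KL}(Q^\star\|\bar Q)+\mathbb E D_{\rm KL}(\bar Q\|\widehat Q).\tag{14}$$

By Lemma 2, labels sampled from $\bar Q$ have excess disclosure at most $\epsilon\sqrt{n(n-1)/2}$. By the inequalities of Pinsker and Jensen, sampling from $\widehat Q$ instead changes any expected payoff by at most $\sqrt{n\eta/2}$. This proves the disclosure bound.

For counts $C_j$, use $d_j=(C_j+1)/(n+k)$. The standard binomial bound $\mathbb E[q_j/(C_j+1)]\le1/(n+1)$, Jensen's inequality, and (1) give output regret at most $\epsilon+(k-1)/(n+1)$. Taking $n=\lceil(\sqrt\epsilon+\eta^{1/3})^{-1}\rceil$ gives the claimed rate.

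For the converse, the class contains all populations calibrated within groups with regret at most $\epsilon$. By (14), it also contains all populations with regret at most $\eta$. Binary populations embed in an edge of $\Delta$, and renormalizing a prediction to that edge cannot increase their loss. Theorem 3 and Proposition 1 therefore give lower bounds of order $\sqrt\epsilon$ and $\eta^{1/3}$. ∎
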